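\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kw}[1]{\mathsf{#1}}

\begin{document}
\title{Undecidable Safety and Refinement Inference for an Elastic Ball on Springs over a Vibrating Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidable Safety for a Ball on Springs}
\institute{}
\maketitle

\begin{abstract}
Dane, Chen, Pouzet and Jeannin verify hybrid synchronous programs, among them a bouncing ball, with refinement types, and propose to automate the method. We show that no sound and effective extension of it is complete, even for one program of textbook mechanics. A ball hangs from a finite chain of masses and undamped linear springs, and bounces perfectly elastically on a periodically vibrating floor. The program has one mode and one zero-crossing guard, and its reset changes only the velocity of the ball. We construct a fixed chain and a fixed vibration, with rational coefficients, for which it is $\Pi^0_1$-complete to decide from a rational initial state whether the ball stays above a fixed height. Checking a proposed semialgebraic inductive refinement for this program is decidable, but the existence of one that proves the height bound is $\Sigma^0_1$-complete. The executions we construct have no Zeno behavior, and their guard is active after every reset. The construction uses a long chain, exact real arithmetic and unbounded energy.
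\end{abstract}

\section{Introduction}
Hybrid synchronous languages such as Z\'elus~\cite{zelus} describe a controller and its physical environment in one program. The environment follows differential equations, and discrete computation takes place when a guard crosses zero. Dane et al.~\cite{dane} give such programs a refinement type system in which a type is an invariant, proved by induction over continuous segments and resets. Their examples include a bouncing ball, whose height is bounded by an energy argument, and they name automation as a next step. We ask how far such a system can be improved.

Safety of hybrid systems is undecidable in general~\cite{hkpv,amp}. However, the standard proofs write the instructions of a machine into many modes, guards or assignments. Mechanical versions write them into the shape of a billiard table or of a potential~\cite{moore,mr,tao}. These proofs leave room for a complete method for programs that resemble the bouncing ball: the forces are linear, there is one contact, and the reset is dictated by mechanics. Such a program appears to have no place for instructions. Its body cannot amplify a signal, since it conserves energy between impacts, and every influence of one part on another is reciprocated.

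We show that these programs can nevertheless run a universal machine. Our contributions are the following:
\begin{enumerate}
\item A discrete model, \emph{register networks}, which respects the reciprocity of mechanics and still simulates counter machines (Section~\ref{sec:net}).
\item An exact realization of the admissible, slowly growing runs of such a network by a ball on a chain of undamped linear springs, with perfectly elastic impacts on a periodically vibrating floor (Section~\ref{sec:real}).
\item One such program, with rational coefficients, for which a bound on the height of the ball is $\Pi^0_1$-complete as a property of the initial state. The existence of a semialgebraic inductive refinement proving the bound is $\Sigma^0_1$-complete (Section~\ref{sec:limits}).
\end{enumerate}
The obstruction is independent of the usual difficulties of hybrid verification. Every continuous segment of the program can be analyzed exactly in real arithmetic, every zero-crossing in our executions is transversal, and the activity test of~\cite{dane} succeeds at the start of every segment. Complete proofs of the lemmas are in the appendices.

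\section{Preliminaries}\label{sec:prelim}
\subsection{Zero-Crossings and Active Guards}
We use the semantics of~\cite{dane}. A program follows its differential equation until the first zero-crossing of a guard at a strictly positive time, applies the reset, and repeats. Along each segment our guard is a trigonometric polynomial in time. For such functions, a zero-crossing in the sense of~\cite{dane} is an isolated zero at which the sign changes from negative to positive. Touching zero triggers no reset.

A guard $g$ is \emph{active} in a state if $g<0$, or if $g=0$ and $\dot g<0$.\footnote{We follow the prose of~\cite{dane}. The displayed definition of $\mathit{Active}$ there has an implication in place of this conjunction.} With a single guard, we also call the state active. A program satisfies $\Box p$ if $p$ holds along every segment and after every reset.

\subsection{Inductive Refinements}
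A refinement is a Boolean combination of polynomial inequalities, that is, a semialgebraic set of states. We allow real coefficients. The following definition keeps the induction over segments used in~\cite{dane}, and replaces the proof rules for a segment by the truth about that segment.

\begin{definition}\label{def:ind}
A refinement $\varphi$ is \emph{inductive} for a program with one guard if:
\begin{enumerate}
\item the initial state is active and satisfies $\varphi$;
\item from every active state satisfying $\varphi$, the segment satisfies $\varphi$ up to its first zero-crossing, or forever if there is none;
\item if that segment ends in a reset, the new state is active and satisfies $\varphi$.
\end{enumerate}
\end{definition}
If an inductive refinement implies $p$, the program satisfies $\Box p$.

\subsection{Reversible Counter Machines}
A \emph{reversible counter machine} has finitely many counters $c_i\in\mathbb N$ and finitely many locations, connected by three kinds of links.
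\begin{itemize}
\item A \emph{simple link} $p\to q$ increments a counter, decrements one, or does nothing.
\item A \emph{branch} $p\to(q_0,q_1)$ on $c_i$ leads to $q_0$ if $c_i=0$, and to $q_1\ne q_0$ otherwise.
\item A \emph{merge} $(p_0,p_1)\to q$ on $c_i$ leads to $q$ from $p_0$ and from $p_1\neq p_0$. It asserts that $c_i=0$ at $p_0$ and $c_i>0$ at $p_1$.
\end{itemize}
Each location is a source of at most one link and a target of at most one link. We call $q_0$ and $p_0$ \emph{zero sides} for $c_i$. A run is \emph{legal} if it respects the assertions and never decrements zero.

Let $H_0$ and $H_1$ be the sets of $n$ such that the $n$-th Turing machine on input $n$ halts with output $0$ and $1$, respectively. We use two classical facts~\cite{rogers}. The set $H_1$ is $\Sigma^0_1$-complete. Since the pair is effectively inseparable, so is every recursively enumerable set that contains $H_0$ and avoids $H_1$.

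\begin{lemma}[A slow reversible machine]\label{lem:machine}
There is a reversible counter machine with locations $\kw{start}$ and $\kw{bad}$ whose run from $\kw{start}$ with counters $(n,0,\dots,0)$ is infinite and legal for every $n$, and:
\begin{enumerate}
\item visits $\kw{bad}$ if and only if $n\in H_1$;
\item returns to its initial configuration if $n\in H_0$;
\item has all counters at most $n+1+\sqrt{2\ell}$ during its first $\ell$ steps.
\end{enumerate}
\end{lemma}
This is a routine variant of the constructions of Bennett~\cite{bennett} and Morita~\cite{morita}. The proof is in Appendix~\ref{app:machine}.

\section{Formal Definition of Chain Programs}\label{sec:chain}
A \emph{chain} consists of masses $m_1,\dots,m_N$ and spring constants $k_1,\dots,k_N$, all positive and rational. Spring $i$ joins mass $i$ to mass $i+1$, and spring $N$ joins mass $N$ to the ceiling. Mass $1$ is the ball. The displacements from equilibrium obey
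\begin{equation}\label{eq:chain}
\dot y_i=v_i,\qquad m_i\dot v_i=k_{i-1}(y_{i-1}-y_i)+k_i(y_{i+1}-y_i),
\end{equation}
where $k_0=0$ and $y_{N+1}=0$. Gravity only shifts the equilibrium.

The height $F(t)$ of the floor is a trigonometric polynomial with rational coefficients. The program computes $F$ and $\dot F$ as polynomials in two variables with $\dot\alpha=-\beta$ and $\dot\beta=\alpha$.

\begin{definition}
For a chain, a floor $F$ and $z\in\R^{2N}$, the \emph{chain program} $P(z)$ is
\begin{align*}
&\kw{let\ rec\ der}\ (\mathbf y,\mathbf v,\alpha,\beta)=(\mathbf v,\mathbf f(\mathbf y),-\beta,\alpha)\ \ \kw{init}\ (z,1,0)\\
&\quad\kw{reset}\ \kw{up}(F-y_1)\to\big[\,v_1:=2\dot F-\kw{last}\ v_1\,\big]\ \ \kw{in}\ y_1 .
\end{align*}
Here $\mathbf f$ is the acceleration in~\eqref{eq:chain}, and the bracket abbreviates the tuple in which every other variable keeps its $\kw{last}$ value.
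\end{definition}
The reset is the law of perfectly elastic impact: it reverses the velocity of the ball relative to the floor.

\begin{definition}
An execution is \emph{regular} if it covers all times $t\ge0$, it satisfies $y_1\ge F$, the time between resets has a positive lower bound, every zero-crossing has $v_1<\dot F$, and every segment starts in an active state.
\end{definition}

\section{Motivating Examples}\label{sec:ex}
\subsection{A Single Spring}
Take $N=m_1=k_1=1$ and $F(t)=\frac b4\sin 2t$ with $b>0$. For $r>b/2$, the arc $y_1=r\sin t$ stays above the floor on $(0,\pi)$. At time $\pi$ it meets the floor, which is rising at speed $b/2$, and the next arc has amplitude $r+b$. The amplitude thus acts as a register to which every impact adds $b$. This resonant gain is the familiar mechanism of Fermi acceleration~\cite{pust}.

A long chain can carry many such trains of arcs, each with its own impact phase. One train can switch off the impacts of another by lifting the ball at the other's phase. A train can be switched off in this way, without its arcs turning negative, only while its amplitude is zero.

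\subsection{A Counter Made of Three Registers}\label{sec:counter}
The last restriction prevents us from simply pausing a register that holds data. We move the data between registers instead. Let $X,Y,Z$ be updated in this order, in sweeps that are alternately even and odd, by
\begin{equation}\label{eq:xyz}
X:=X+Z-Y,\quad Y:=Y+X-Z+[\text{odd}],\quad Z:=Z+Y-X-[\text{even}].
\end{equation}
In each sweep some registers are \emph{blocked}, and skip their update. Blocking $Y$ and $Z$ preserves $(c,0,0)$. Table~\ref{tab:counter} shows how to increment and decrement $c$. No value becomes negative, and every blocked register is zero.

\begin{table}[t]
\centering
\caption{Updating a counter from $(X,Y,Z)=(c,0,0)$ in six sweeps.}\label{tab:counter}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{increment}&\multicolumn{2}{c}{decrement ($c\ge1$)}\\
sweep&\ blocked\ &result&\ blocked\ &result\\\hline
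even&$Z$&$(c,c,0)$&$Z$&$(c,c,0)$\\
odd&$Z$&$(0,c+1,0)$&none&$(0,c+1,c+1)$\\
even&$X,Z$&$(0,c+1,0)$&$X$&$(0,0,c)$\\
odd&$X$&$(0,c+2,c+2)$&$X,Y$&$(0,0,c)$\\
even&$X$&$(0,0,c+1)$&$X,Y$&$(0,0,c-1)$\\
odd&$Y$&$(c+1,0,0)$&$Y$&$(c-1,0,0)$
\end{tabular}
\end{table}

\section{Register Network Semantics}\label{sec:net}
\begin{definition}
A \emph{register network} consists of registers $1,\dots,d$, vectors $a,b^0,b^1\in\Z^d$, a symmetric integer matrix $J$ with zero diagonal, and an antisymmetric matrix $K$. The matrix $K$ vanishes except on some disjoint triples of registers $X<Y<Z$, where $K_{YX}=K_{ZY}=K_{XZ}=1$.
\end{definition}
A run starts from a vector $r\in\mathbb N^d$ and proceeds in sweeps $\tau=0,1,2,\dots$. Each sweep visits the registers in order. At a visit to $j$, the \emph{signal} is $\sum_kJ_{jk}r_k$, and the \emph{gap} is $a_j$ plus the signal. If the gap is zero, the register \emph{fires}:
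\begin{equation}\label{eq:fire}
r_j:=r_j+b_j^{\tau\bmod 2}+\sum_kK_{jk}r_k .
\end{equation}
Otherwise nothing changes.

\begin{definition}
A run is \emph{admissible} if no value and no gap is ever negative, and $r_j=0$ at every visit to $j$ with positive gap. For $D\ge 0$, it is \emph{$D$-slow} if $r_j^2\le D+2\tau$ for all $j$ throughout each sweep $\tau$.
\end{definition}

The symmetry of $J$ expresses reciprocity, and we put it to use. Suppose that $J=1$ between a control bit and a data register. Then the bit, when set, blocks the register. The register, when nonzero, prevents the bit from being set. One coupling therefore provides both the blocking in Table~\ref{tab:counter} and a test for zero.

\begin{lemma}[Networks simulate machines]\label{lem:net}
There are a register network and initial vectors $r^{(n)}$, affine in $n\in\mathbb N$, such that the run from $r^{(n)}$ is admissible and $D_n$-slow for $D_n=2(n+3)^2+4$, and:
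\begin{enumerate}
\item if $n\notin H_1$, every signal is at least $-1$;
\item if $n\in H_1$, some signal equals $-3$;
\item if $n\in H_0$, the run returns to $r^{(n)}$ after a positive even number of sweeps.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:net}.

\section{The Mechanical Realization}\label{sec:real}
Let $G(t)$ be the height of the ball, in the absence of the floor, when the chain is at rest and the ball receives unit velocity at time $0$. We shall use chains whose frequencies are odd integers. Then
\[
\widehat G(t)\triangleq\operatorname{sgn}(\sin t)\,G(t)
\]
is even and $\pi$-periodic. It is the train of arcs that replaces $|\sin t|$. Register $j$ receives a phase $\theta_j$, and is visited in sweep $\tau$ at time $\theta_j+\tau\pi$. The motion of the ball will be
\begin{equation}\label{eq:ansatz}
y_1(t)=\sum_j r_j(t)\,\widehat G(t-\theta_j).
\end{equation}
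The network is thus stored in the values and slopes of $\widehat G$ at the differences of the phases.

There are two difficulties. First, $G$ must come from positive masses and springs, which forces its sine coefficients to be positive. Second, the ball must stay clear of the floor between visits, however large the counters become. For the latter we add three registers, the \emph{pumps}, which are coupled to nothing and grow as in Section~\ref{sec:ex}. Their arcs lift the ball everywhere except at the visit times.

\begin{lemma}[Impulse response]\label{lem:kernel}
Let $J,K$ belong to a network with $d$ registers, and let $\Pi$ be a set of three registers whose rows in $J$ and $K$ vanish. There are phases $0<\theta_1<\dots<\theta_d<\pi/2$ with rational sines and cosines, a rational $\eta\in(0,1]$, a number $\sigma>0$, and a function
\[
G(t)=\sum_{\omega=1,3,\dots,2N-1}g_\omega\sin\omega t
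\]
with positive rational coefficients, such that:
\begin{enumerate}
\item[\textup{(G1)}] $G'(0)=1$, and $\widehat G(\theta_j-\theta_k)=\eta J_{jk}$ and $\widehat G'(\theta_j-\theta_k)=-K_{jk}/2$ for $j\ne k$;
\item[\textup{(G2)}] $S_G(t)\triangleq\sum_{i\in\Pi}\widehat G(t-\theta_i)\ge\sigma\dist(t,E)^2$ for all $t$, where $E=\{\theta_1,\dots,\theta_d\}+\pi\Z$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:kernel}.

\begin{lemma}[Realization]\label{lem:real}
For every register network there are a chain, a floor, a rational $C_0>0$ and a rational linear map $(r,M)\mapsto z(r,M)$ with the following property. Let the run from $r$ be admissible and $D$-slow, and let $M\ge C_0(1+D)$. Let $s\le0$ be a lower bound for the signals of the run. Then:
\begin{enumerate}
\item the execution of $P(z(r,M))$ is regular;
\item it satisfies $\Box(y_1\ge s-1)$, and every signal of the run occurs as a value of $y_1$;
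\item if the run returns to $r$ after a positive even number of sweeps, the program has an inductive refinement that implies $y_1\ge s-1$.
\end{enumerate}
\end{lemma}
We check that the impact law turns~\eqref{eq:ansatz} into exactly the update~\eqref{eq:fire}. Near a visit with a positive gap, a counter of size $c$ may tilt the trajectory by a slope of order $c$, and the pumps must supply a curvature of order $c^2$ to prevent an impact. They grow linearly in time, which is the reason for requiring slow runs. The full proof is in Appendix~\ref{app:real}.

\section{Limits of the Hybrid Type System}\label{sec:limits}
\begin{theorem}\label{thm:main}
There are a fixed chain, a fixed floor and initial states $z_n\in\mathbb Q^{2N}$, given by polynomials of degree at most two in $n\in\mathbb N$, such that:
\begin{enumerate}
\item the execution of every $P(z_n)$ is regular;
\item the set $\mathit{Safe}$ of $n$ for which $P(z_n)$ satisfies $\Box(y_1\ge-2)$ is $\Pi^0_1$-complete, and for $n\notin\mathit{Safe}$ the ball reaches height $-3$;
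\item it is decidable whether a given refinement with rational coefficients is inductive for $P(z_n)$ and implies $y_1\ge-2$;
\item the set $\mathit{Typed}$ of $n$ for which $P(z_n)$ has an inductive refinement implying $y_1\ge-2$ is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:real} to the network of Lemma~\ref{lem:net}, and let $z_n=z(r^{(n)},C_0(1+D_n))$. This gives (1). If $n\notin H_1$, we may take $s=-1$, so $y_1\ge-2$ throughout. If $n\in H_1$, then $y_1$ takes the value $-3$. Hence $\mathit{Safe}$ is the complement of $H_1$, which gives (2).

The chain constructed in Appendix~\ref{app:real} has integer frequencies. Its flow is therefore $2\pi$-periodic, and is a polynomial with rational coefficients in the initial state and $(\cos t,\sin t)$. The first zero-crossing of a segment, if there is one, occurs in $(0,2\pi]$. Representing times by points of the unit circle turns Definition~\ref{def:ind} into a first-order sentence over the ordered field of reals. Tarski's decision procedure~\cite{tarski} gives (3).

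Fix the Boolean shape and the degrees of a refinement, and quantify existentially over its coefficients. The same procedure decides whether a suitable refinement of that shape exists. Enumerating the shapes shows that $\mathit{Typed}$ is recursively enumerable. It contains $H_0$ by part (3) of Lemmas~\ref{lem:net} and~\ref{lem:real}. It avoids $H_1$ because it is contained in $\mathit{Safe}$. This gives (4).\qed
\end{proof}

\begin{corollary}
For the programs $P(z_n)$ and the property $\Box(y_1\ge-2)$:
\begin{enumerate}
\item every sound type system with recursively enumerable derivations fails to verify infinitely many safe programs;
\item infinitely many safe programs have no inductive refinement proving the property;
\item no computable function of $n$ bounds the size and degree of the smallest such refinement for all $n\in\mathit{Typed}$.
\end{enumerate}
\end{corollary}
\begin{proof}
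The set $\mathit{Safe}$ is not recursively enumerable, so each of its recursively enumerable subsets misses infinitely many elements. This proves (1) and (2). A computable bound would leave finitely many shapes to test, and would make $\mathit{Typed}$ decidable.\qed
\end{proof}
Part (1) is independent of the form of the typing rules. It continues to apply if $\mathit{Active}$ inspects higher derivatives, or if one adds differential cuts, auxiliary variables or richer predicates, provided that the system remains sound and effective.

\section{Related Work}
\paragraph{Undecidability for Hybrid Systems: }
Reachability is undecidable for slight extensions of timed automata~\cite{hkpv}, for piecewise constant derivatives in dimension three~\cite{amp}, and for several planar models~\cite{amps}. These results restrict the continuous dynamics and let the discrete structure carry the machine. In discrete time, Blondel and Tsitsiklis~\cite{bt} prove NP-hardness of stability for two linear maps on two half-spaces, and Ben-Amram, Genaim and Masud~\cite{bgm} prove undecidability of termination for integer loops with two linear pieces. Korda~\cite{korda} recently proved that Lyapunov stability of polynomial vector fields is undecidable. Those reductions are free to choose the maps or the vector field. In a chain program the flow is linear and conservative, the reset is prescribed, and the guard and reset act on the same mass. We know of no earlier undecidability result for a linear mechanical system with a single contact.

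\paragraph{Computation by Mechanical Systems: }
Fredkin and Toffoli~\cite{ft} compute with many colliding balls. Moore~\cite{moore} and Reif, Tygar and Yoshida~\cite{rty} use arrangements of curved mirrors or lenses in three dimensions, and Tao~\cite{tao} uses a specially constructed potential. The closest recent result is that of Miranda and Ramos~\cite{mr}, who make planar billiards Turing complete. Their tables follow the control graph of a reversible machine, and contain walls assembled from countably many segments. They need only two degrees of freedom and no forcing. We need many degrees of freedom and a vibrating floor, but only one flat contact, Hooke's law and finitely many rational parameters.

Several of our ingredients have a history. The ball on a vibrating table is a standard example of chaos~\cite{holmes}. The function $\widehat G$ is, up to a factor, the periodic Green's function used to describe periodic vibro-impact motions~\cite{babitsky}. Sharing one nonlinearity among many virtual units by time multiplexing is known from reservoir computing~\cite{appeltant}. The recovery of a chain from its response goes back to Stieltjes, Gantmacher and Krein~\cite{gk}.

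\paragraph{Inference of Invariants: }
Monniaux~\cite{monniaux} proves that the existence of polyhedral inductive invariants for programs with linear arithmetic is complete for the recursively enumerable sets. Our upper bound in Theorem~\ref{thm:main}(4) uses the same enumeration of candidates. Our lower bound concerns all semialgebraic refinements, and a program without discrete control flow. On the positive side, Platzer and Qian~\cite{pq} obtain decidability for an approximate, robust form of safety of polynomial differential equations over bounded time.

\section{Discussion}
For the program of Theorem~\ref{thm:main}, a type checker can be exact on every continuous segment and every reset. Even so, no algorithm can tell whether a suitable annotation exists, and some safe initial states have none. Restricting programs to one guard, to linear dynamics and to physically meaningful resets therefore does not yield a complete fragment of the approach of~\cite{dane}.

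The theorem does not cover every mechanical variant. We have not optimized the length of the chain. The floor resonates with the chain, so the energy grows without bound, and the springs are taken to be linear at all amplitudes. The simulation is exact, as is the semantics of~\cite{dane}, and we claim no robustness under perturbation of the coefficients. We leave open whether safety is decidable for a floor at rest, or for impacts that lose energy.

\appendix
\section{Proof of Lemma~\ref{lem:machine}}\label{app:machine}
Take an ordinary deterministic counter machine that, on input $n$, halts at $\kw{bad}$ if $n\in H_1$, halts at $\kw{good}$ if $n\in H_0$, and otherwise runs forever. It may be assumed never to decrement zero. After adding locations, nothing enters $\kw{start}$, and the machine has the required form except for \emph{joins} $(p_0,p_1)\to q$, which are merges without an assertion.

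\paragraph{Moving a counter.}
The routine $\kw{move}(c,w)$ is entered with $w=0$, through the zero side of a merge on $w$. It then branches on $c$, and exits if $c=0$. Otherwise it decrements $c$, increments $w$, and returns to the other side of the merge. It is legal and maps $(c,0)$ to $(0,c)$.

\paragraph{Removing joins.}
Add counters $h$ and $w$. Replace each join as follows, with fresh locations. From $p_i$, a private copy of $\kw{move}(h,w)$ leads to $p_i'$. Then add:
\begin{itemize}
\item a merge $(p_0',o_0)\to o_1$ on $h$, and a branch $o_1\to(q,o_2)$ on $w$;
\item a path from $o_2$ to $o_3$ that decrements $w$ and increments $h$;
\item a merge $(p_1',o_3)\to o_4$ on $h$, and a link $o_4\to o_0$ that increments $h$.
\end{itemize}
We have $h=0$ at $p_0'$ and $p_1'$, and $h>0$ at $o_0$ and $o_3$, so the assertions hold. Entered at $p_i$, this fragment reaches $q$ with $h$ replaced by $2h+i$ and with $w=0$.

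\paragraph{Closing the run.}
Add a mirror copy of the machine. In the copy all links are reversed, increments are exchanged with decrements, and branches with merges. Link $\kw{bad}$ and $\kw{good}$ to their copies, and link the copy of $\kw{start}$ to $\kw{start}$. When the original run halts, the copy legally retraces it, because each of its branches tests what the corresponding merge asserted. The run then returns to its initial configuration. This gives (1) and (2).

\paragraph{Slowing the run.}
Add a counter $w'$. Before each existing increment of a counter $c$, insert $\kw{move}(c,w')$ and $\kw{move}(w',c)$. The insertion takes at least $c$ steps and produces no value above $c$. To reach a value $c>n$, a counter must undergo one of the delayed increments at each of the values $n,\dots,c-1$. This takes at least $(c-n-1)^2/2$ steps, which gives (3).\qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
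\paragraph{Stations.}
Take the machine of Lemma~\ref{lem:machine}, and subdivide each link that changes a counter by three new nodes. Call the locations and the new nodes \emph{stations}. They form a directed graph, in which a branch or a merge contributes two edges. Each station will be executed in one \emph{round}, consisting of an even and an odd sweep.

Counter $c_i$ has data registers $X_i,Y_i,Z_i$. Each station specifies the data registers blocked in each of its two sweeps.
\begin{itemize}
\item A location blocks all $Y_i$ and $Z_i$ in both sweeps. If it is a zero side for $c_i$, it also blocks $X_i$ in both sweeps.
\item The three nodes on a link that changes $c_i$ block $X_i,Y_i,Z_i$ according to the six rows of Table~\ref{tab:counter}. They also block $Y_l$ and $Z_l$ for all $l\ne i$.
\end{itemize}
Follow a legal run through the stations, applying~\eqref{eq:xyz} to the unblocked registers. By the table, $(X_i,Y_i,Z_i)=(c_i,0,0)$ at every location, no value is negative, and:
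\begin{equation}\tag{$*$}
\text{a register blocked in a sweep is zero throughout that sweep.}
\end{equation}

\paragraph{The network.}
Each station $q$ has three control registers $A_q,B_q,C_q$. There is also one register called the probe. A sweep visits first the $A$'s, then the $C$'s, then the $B$'s, then the data registers, and last the probe. For each branch, $A_{q_0}$ precedes $A_{q_1}$. For each merge, $C_{p_1}$ precedes $C_{p_0}$. These pairs are disjoint, so such an order exists. The triples of $K$ are $X_i<Y_i<Z_i$, and the constants are
\[
\begin{array}{c|ccccccc}
 &A_q&C_q&B_q&X_i&Y_i&Z_i&\text{probe}\\\hline
a&1&1&1&0&0&0&4\\
b^0&1&-1&1&0&0&-1&0\\
b^1&-1&1&-1&0&1&0&0
\end{array}
\]
Thus data registers fire according to~\eqref{eq:xyz}. The nonzero entries of the symmetric matrix $J$ are:
\begin{itemize}
\item $-1$ on $\{A_q,B_q\}$ and $\{B_q,C_q\}$, and on $\{C_p,A_q\}$ for each edge $p\to q$;
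\item $+1$ between $A_q$ and each register that $q$ blocks in its even sweep;
\item $+1$ between $C_q$ and each register that $q$ blocks in its odd sweep;
\item $+1$ on $\{A_{q_0},A_{q_1}\}$ for each branch, and on $\{C_{p_0},C_{p_1}\}$ for each merge;
\item $-3$ between $B_{\kw{bad}}$ and the probe.
\end{itemize}
In $r^{(n)}$ we have $C_{\kw{start}}=1$ and $X_1=n$, and all other registers are zero.

\paragraph{One round.}
Suppose that $C_p=1$, that the other control registers and the probe are zero, and that the data registers have their values at the end of station $p$. Let $q$ be the next station of the run. We show that the next round is admissible and establishes the same condition for $q$.

\begin{enumerate}
\item \emph{Even sweep, the $A$'s.} If $q'$ is not a successor of $p$, the gap of $A_{q'}$ is at least $1$. If $q$ is the only successor, its gap is $0$ by $(*)$. Suppose that $p$ branches on $c_i$. If $c_i=0$, then $A_{q_0}$ has gap $0$ by $(*)$ and becomes $1$, which makes the gap of $A_{q_1}$ positive. If $c_i>0$, then $A_{q_0}$ has gap at least $X_i>0$, and $A_{q_1}$ has gap $0$ by $(*)$. In all cases exactly $A_q$ fires, and becomes $1$.
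\item \emph{Even sweep, the $C$'s.} If $p'$ is not a predecessor of $q$, the gap of $C_{p'}$ is at least $1$. If $p$ is the only predecessor, its gap is $0$ by $(*)$, since no data register has changed since the last sweep. Suppose that $q$ is the target of a merge on $c_i$. If $p=p_0$, the gap of $C_{p_1}$ is at least $C_{p_0}=1$, and then $C_{p_0}$ has gap $0$. If $p=p_1$, then $C_{p_1}$ has gap $0$, and $C_{p_0}$ has gap at least $X_i$, which is positive by the assertion. In all cases exactly $C_p$ fires, and becomes $0$.
\item \emph{Even sweep, the $B$'s.} The gap of $B_{q'}$ is $1-A_{q'}$. Exactly $B_q$ fires, and becomes $1$.
\item \emph{Even sweep, data.} The gap is $1$ for the registers that $q$ blocks in this sweep, and $0$ for the others.
\item \emph{Odd sweep, the $A$'s and then the $C$'s.} The gap for station $q'$ is $1-B_{q'}$ plus nonnegative terms. For $q'=q$ these terms vanish, by $(*)$ and because the other registers of the same letter are zero. Hence $A_q$ becomes $0$, then $C_q$ becomes $1$, and no other $A$ or $C$ fires.
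\item \emph{Odd sweep, the $B$'s.} The gap of $B_{q'}$ is $1-C_{q'}$. Exactly $B_q$ fires, and becomes $0$.
\item \emph{Odd sweep, data.} The gap is $1$ for the registers that $q$ blocks in this sweep, and $0$ for the others.
\end{enumerate}
In both sweeps the probe has gap $4-3B_{\kw{bad}}\ge1$, and stays zero. Every register visited with a positive gap had value zero, so the round is admissible.

\paragraph{Conclusion.}
Gaps are nonnegative, and $a_j\le1$ except at the probe. Hence all signals other than that of the probe are at least $-1$. The signal of the probe is $-3$ in the even sweep of station $\kw{bad}$, and $0$ otherwise. This gives (1) and (2), and (3) follows from Lemma~\ref{lem:machine}(2).

By sweep $\tau$, at most $\tau/2+1$ machine steps have begun. By Table~\ref{tab:counter}, a data register exceeds its counter by at most $2$. All values are therefore at most $n+3+\sqrt{\tau+2}$, and their squares are at most $D_n+2\tau$.\qed

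\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Let $\mathcal E$ be the space of series $G=\sum g_\omega\sin\omega t$, over odd $\omega\ge1$, with $\|G\|=\sum\omega^2|g_\omega|<\infty$. Its elements are odd $C^2$ functions with $G(t+\pi)=-G(t)$ and $|G''|\le\|G\|$. Since $\widehat G$ is even, $J$ is symmetric and $K$ is antisymmetric, it suffices to prove (G1) for $j>k$. There $\widehat G$ agrees with $G$. We first find a solution in $\mathcal E$ for $\eta=0$, and then perturb it.

\paragraph{(1) Phases.}
Take Gaussian primes $\zeta_1,\dots,\zeta_d$ whose norms are distinct primes congruent to $1$ modulo $4$. By unique factorization, no nontrivial product of integer powers of the numbers $\zeta_j/\bar\zeta_j$ is a root of unity. In particular, the powers of each are dense in the unit circle. Choose $e^{\mathrm i\theta_j}$ to be a nonzero power of $\zeta_j/\bar\zeta_j$, with $0<\theta_1<\dots<\theta_d<\pi/2$. The sines and cosines are rational, and
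\begin{equation}\label{eq:indep}
\text{the numbers $\nu\cdot\theta$, for $\nu\in\Z^d$, are pairwise distinct modulo $\pi$.}
\end{equation}
Write $e_j$ for the unit vectors and $\Delta=\{\theta_j-\theta_k:j\ne k\}+\pi\Z$.

\paragraph{(2) A narrow pulse with positive coefficients.}
For rational $\rho\in(0,1)$, let $\chi$ be the sixfold convolution of the indicator function of $[-\rho/6,\rho/6]$. It is an even $C^4$ function, supported in $[-\rho,\rho]$ and nonincreasing on $[0,\infty)$. Its Fourier transform is $(2\sin(\xi\rho/6)/\xi)^6\ge0$, so Fourier inversion gives $\chi''(0)<0$ and $|\chi''|\le|\chi''(0)|$. Put
\[
\Phi_\rho(t)=\sum_{l\in\Z}(-1)^l\,\chi'(t-l\pi)/\chi''(0).
\]
Then $\Phi_\rho(0)=0$, $\Phi_\rho'(0)=1$ and $0\le\widehat\Phi_\rho\le\rho$, and $\Phi_\rho$ vanishes outside the $\rho$-neighborhood of $\pi\Z$. Integration by parts shows that its coefficient at an odd $\omega$ is a positive constant times $\omega^{-5}\sin^6(\omega\rho/6)$. This is positive because $\pi$ is irrational. In particular $\Phi_\rho\in\mathcal E$.

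\paragraph{(3) Clearance.}
Fix a rational $\rho_0\in(0,1)$ below $\dist(0,\Delta)$. Let $L$ be the positive multiple of
\[
\Phi_{\rho_0}(t)+\varepsilon_0\sin t\prod_{j\ne k}\sin^2(t-\theta_j+\theta_k)
\]
with $L'(0)=1$. The second summand is a trigonometric polynomial in $\mathcal E$. Hence, for small $\varepsilon_0>0$, all coefficients of $L$ are positive. The function $\widehat L$ is nonnegative and vanishes exactly on $\Delta\cup\pi\Z$. It has a corner with slopes $\pm1$ on $\pi\Z$. By~\eqref{eq:indep}, its zeros on $\Delta$ have order exactly two.

We claim that $S_L>0$ outside $E$. Suppose that $t\notin E$ and $S_L(t)=0$. For each $i\in\Pi$ we then have $t\equiv\theta_i+\theta_j-\theta_k\pmod\pi$ for some $j$ and $k$, with $k\notin\{i,j\}$ because $t\notin E$. By~\eqref{eq:indep}, the vector $e_i+e_j-e_k$ is the same for all three $i$. It thus has three positive coordinates. But its positive coordinates sum to $2$, a contradiction.

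At each point of $E$, the function $S_L$ has a corner or a zero of order exactly two. By periodicity and compactness, $S_L(t)\ge\sigma_0\dist(t,E)^2$ for some $\sigma_0>0$.

\paragraph{(4) Slopes.}
Let $\Psi(x)=\sum_{|l|\le3}(1-|l|/4)e^{\mathrm ilx}\ge0$ be the Fej\'er kernel. For $\psi\in\R^d$, let $p(\psi)$ be the product, over the triples $X<Y<Z$ of $K$, of
\[
\frac19+\frac89\cdot\frac1{2\pi}\int_0^{2\pi}\Psi(\psi_X-x)\,\Psi(\psi_Y-x+\pi)\,\Psi(\psi_Z-x)\,dx .
\]
This is a strictly positive trigonometric polynomial $\sum_\nu p_\nu e^{\mathrm i\nu\cdot\psi}$, with real coefficients $p_\nu=p_{-\nu}$ and $p_0=1$. A coefficient $p_\nu$ vanishes unless $\nu$ is supported on the triples and sums to zero on each of them. Since $\frac89(\frac34)^2=\frac12$, the coefficients at $e_Y-e_X$, $e_Z-e_Y$ and $e_Z-e_X$ are $-\frac12$, $-\frac12$ and $\frac12$. Therefore
\[
p_{e_j-e_k}=-K_{jk}/2\qquad\text{for all }j>k.
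\]
Let $\varepsilon=\min p\in(0,1]$, and define
\[
G_0(t)=\varepsilon L(t)+(1-\varepsilon)\Phi_\rho(t)+\sum_{\nu\ne0}p_\nu\,\Phi_\rho(t-\nu\cdot\theta).
\]
We have $\sum_\nu p_\nu\sin\omega(t-\nu\cdot\theta)=p(\omega\theta)\sin\omega t$. Hence $G_0\in\mathcal E$, and its coefficient at $\omega$ is $\varepsilon$ times that of $L$ plus $p(\omega\theta)-\varepsilon\ge0$ times that of $\Phi_\rho$. All these coefficients are positive.

For small $\rho$, property~\eqref{eq:indep} implies that the pulse centered at $\nu\cdot\theta$ vanishes near $0$ unless $\nu=0$, and near $\theta_j-\theta_k$ unless $\nu=e_j-e_k$. So $G_0$ satisfies (G1) with $\eta=0$.

The terms with $\nu\ne0$ contribute $O(\rho)$ to $S_{G_0}$. They do so only within distance $\rho$ of the points $\theta_i+\nu\cdot\theta+\pi\Z$, where $i\in\Pi$ and $p_\nu\neq0$. Such a $\nu$ has $\nu_i=0$, so $e_i+\nu$ is not a unit vector, and these points lie outside $E$. Near them, $S_L$ has a positive lower bound independent of $\rho$. The term $(1-\varepsilon)\Phi_\rho$ contributes a nonnegative amount. We may thus fix $\rho$ so small that, for all $t$,
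\[
S_{G_0}(t)\ge\tfrac\varepsilon2S_L(t)\ge2\sigma\dist(t,E)^2,\qquad\text{where }\sigma=\varepsilon\sigma_0/4 .
\]

\paragraph{(5) Stability of the clearance.}
Let $G\in\mathcal E$ satisfy (G1) for some $\eta$, with $\|G-G_0\|<\sigma/2$. The rows of $J$ indexed by $\Pi$ vanish, so $S_G-S_{G_0}$ and its one-sided derivatives vanish on $E$. Outside $E$, its second derivative is at most $3\|G-G_0\|$ in absolute value. Hence $|S_G-S_{G_0}|\le\sigma\dist(\cdot,E)^2$, and $G$ satisfies (G2).

\paragraph{(6) Finitely many rational coefficients.}
Let $T(G)$ list $G'(0)$ and the values of $G$ and $G'$ at the points $\theta_j-\theta_k$ with $j>k$. These points are distinct and lie in $(0,\pi/2)$. Every smooth function compactly supported in $(0,\pi/2)$ extends by symmetry to an element of $\mathcal E$. Together with $\sin t$, these extensions show that the continuous linear map $T$ is onto. Trigonometric polynomials are dense in $\mathcal E$, so $T$ is already onto when restricted to those of degree at most some $N_0$.

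Truncate $G_0$ at degree $2N-1\ge N_0$. Using a fixed right inverse of $T$, add a correction of degree at most $N_0$ so that (G1) holds for a given $\eta$. The truncation error and the correction tend to zero as $N\to\infty$ and $\eta\to0$. The correction affects only a fixed finite set of positive coefficients. For large $N$ and small rational $\eta>0$, we therefore obtain a solution $G$ of (G1) with $N$ positive coefficients and $\|G-G_0\|<\sigma/2$.

Finally, (G1) is a linear system with rational coefficients in the $g_\omega$. Its rational solutions are dense among its real solutions, and positivity and the norm bound are open conditions. So $G$ can be taken rational, and step (5) gives (G2).\qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
Append three pumps to the network. They have zero rows and columns in $J$ and $K$, constants $a_j=0$ and $b^0_j=b^1_j=\Lambda$, and initial value $M$. The rational number $\Lambda>0$ is chosen below; neither $\Lambda$ nor $M$ need be an integer. The pumps have signal $0$, fire in every sweep, and do not affect the other registers. Apply Lemma~\ref{lem:kernel}, whose output does not depend on $\Lambda$, and write $S=S_G$. We construct a motion in which heights are multiplied by $\eta$, and rescale at the end.

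\paragraph{(1) The chain.}
We use the theorem of Stieltjes on continued fractions~\cite{gk}. It states that a function $\sum_{l=1}^N\gamma_l/(\lambda+\lambda_l)$, with $\gamma_l>0$ and distinct $\lambda_l>0$, equals $Q_1(\lambda)$ for some positive numbers $m_i,k_i$, where
\[
Q_i(\lambda)=\Big(m_i\lambda+\big(k_i^{-1}+Q_{i+1}(\lambda)\big)^{-1}\Big)^{-1},\qquad Q_{N+1}=0 .
\]
The $m_i$ and $k_i$ are found by Euclidean division, so they are rational when the data are.

Apply this to $\sum_\omega\omega g_\omega/(\lambda+\omega^2)$, which at $\lambda=\xi^2$ is the Laplace transform of $G$ at $\xi$. Letting $\lambda\to\infty$ gives $m_1=1/G'(0)=1$. By~\eqref{eq:chain}, $Q_1(\xi^2)$ is the transform of the response of the ball to a unit impulse. Hence, in free motion, adding $\kappa$ to $v_1$ at time $t_*$ adds $\kappa G(t-t_*)$ to $y_1$.

The $N$ frequencies of the chain are $1,3,\dots,2N-1$, since all of them occur in $G$. In free motion, $y_1$ determines $y_2,\dots,y_N$ through~\eqref{eq:chain}. By counting dimensions, the map from initial states to the functions $y_1(\cdot)$ is a rational linear isomorphism onto the span $V$ of the sines and cosines of these frequencies.

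\paragraph{(2) The floor.}
By Hermite interpolation, choose a trigonometric polynomial $F$ with
\[
F(\theta_j+l\pi)=-\eta a_j,\qquad F'(\theta_j+l\pi)=b_j^l/2\qquad(l=0,1)
\]
for all registers $j$. The conditions are rational and linear, and their right-hand sides are affine in $\Lambda$. We may therefore take $F=F_0+\Lambda F_1$, where $F_0$ and $F_1$ are rational and independent of $\Lambda$.

\paragraph{(3) The impact law.}
Let $r_j(t)$ be the value of register $j$ at time $t\ge0$, when its visit in sweep $\tau$ takes place at time $\theta_j+\tau\pi$. Define $y_1$ by~\eqref{eq:ansatz}, and put $u=y_1-F$. Between visits, $y_1$ agrees with an element of $V$, and so determines a free motion of the chain. On $[0,\theta_1)$ this element is $-\sum_jr_j(0)G(t-\theta_j)$. The corresponding initial state is a rational linear function of $(r,M)$.

Consider a visit to $j$ at time $t_*$ in sweep $\tau$, at which $r_j$ changes from $r^-$ to $r^+$. Its term in~\eqref{eq:ansatz} changes from $-r^-G(t-t_*)$ to $r^+G(t-t_*)$. The state of the chain therefore changes only by the addition of
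\[
\kappa=r^-+r^+\ge0
\]
to $v_1$. By (G1) and the choice of $F$,
\[
y_1(t_*)=\eta\cdot\text{signal},\qquad u(t_*)=\eta\cdot\text{gap},
\]
and the one-sided derivatives of $u$ are
\[
u'(t_*^\pm)=\pm r^\pm-\tfrac12\Big(b_j^{\tau\bmod2}+\sum_kK_{jk}r_k\Big).
\]
If the gap is positive, admissibility gives $\kappa=0$, and the free motion continues. If the gap is zero, then~\eqref{eq:fire} shows that the bracket equals $r^+-r^-$. In that case
\begin{equation}\label{eq:law}
u(t_*)=0,\qquad u'(t_*^-)=-\kappa/2,\qquad u'(t_*^+)=\kappa/2 .
\end{equation}
For $\kappa>0$ this is a transversal zero-crossing of the guard $-u$, followed by exactly the reset of the chain program. For $\kappa=0$ the state does not jump.

\paragraph{(4) No other impacts.}
Let $t\ge0$ lie outside $E$, let $t_*$ be a nearest point of $E$, and put $\delta=|t-t_*|$. Since the phases lie in $(0,\pi/2)$, we have $t_*>0$. So $t_*$ is a visit in some sweep $\tau$. Put $M_\tau=M+\tau\Lambda$.

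Between $t_*$ and $t$ all registers are constant. The pumps equal $M_\tau$ or $M_\tau+\Lambda$, and the other registers are at most $\sqrt{D+2\tau}$. On this interval write
\[
u=M_\tau S+f,\qquad y_1=M_\tau S+(f+F).
\]
The first and second derivatives of $f$ and of $f+F$ are bounded in absolute value by
\[
R=C_1\big(1+\Lambda+\sqrt{D+2\tau}\big),
\]
where $C_1\ge1$ depends only on $G$, $F_0$, $F_1$ and the number of registers. Now fix a rational $C\ge2C_1^2/(\sigma\eta)$, and set
\[
\Lambda=2C,\qquad C_0=C(1+\Lambda)^2 .
\]
From $M\ge C_0(1+D)$ we obtain
\begin{equation}\label{eq:curv}
\sigma M_\tau\ge\sigma C\big((1+\Lambda)^2+D+2\tau\big)\ge R^2/\eta\ge R .
\end{equation}
By (G1), $S(t_*)=0$. By (G2) and~\eqref{eq:curv}, both $u(t)-u(t_*)$ and $y_1(t)-y_1(t_*)$ are at least
\begin{equation}\label{eq:dip}
\sigma M_\tau\delta^2-R\delta\ \ge\ -\frac{R^2}{4\sigma M_\tau}\ \ge\ -\frac\eta4 .
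\end{equation}
If the gap at $t_*$ is positive, it is at least $1$, being an integer. Then $u(t)\ge3\eta/4>0$.

Suppose that the gap is zero. By~\eqref{eq:law}, the derivative of $u$ at $t_*$ in the direction of $t$ is $\kappa/2\ge0$. By (G1), the corresponding derivative of $S$ is $0$, unless the visited register is a pump. For a pump it is $1$, and then $\kappa/2=M_\tau+\Lambda/2\ge M_\tau$. In both cases $f(t_*)=0$, and the derivative of $f$ in the direction of $t$ is nonnegative. Taylor's formula and~\eqref{eq:curv} give
\[
u(t)\ge(\sigma M_\tau-R/2)\,\delta^2>0 .
\]

Thus $u>0$ outside $E$, and in particular at time $0$. At a visit with $\kappa=0$ the free motion has $u>0$ on both sides, so the guard at most touches zero. The zero-crossings are therefore exactly the visits with $\kappa>0$, and the motion we have constructed is the execution of the program.

The resets lie in the periodic discrete set $E$. By~\eqref{eq:law}, each is transversal and leaves an active state. So the execution is regular. By~\eqref{eq:dip}, $y_1\ge\eta(s-1)$ throughout. Dividing the floor and the initial state by $\eta$ divides the whole motion by $\eta$. This defines $z(r,M)$, and proves parts (1) and (2) of the lemma.

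\paragraph{(5) Periodic runs.}
Suppose that the run returns to $r$ after $2\ell$ sweeps, with $\ell\ge1$. For every real $M'\ge M$, the preceding steps apply to $P(z(r,M'))$. At time $2\pi\ell$ this program is in the initial state of $P(z(r,M'+2\ell\Lambda))$.

Let $\varphi$ be the set of all states that these programs take during $[0,2\pi\ell]$, including the states just before and just after each reset. Between consecutive visits, the state is a polynomial in $(M',\cos t,\sin t)$, and there are finitely many such intervals. By the Tarski--Seidenberg theorem, $\varphi$ is semialgebraic. It contains each of these executions for all time, and it implies $y_1\ge s-1$.

A state just before a reset is not active. From any active state of $\varphi$, the program therefore follows one of these executions to its next reset, and arrives in an active state of $\varphi$. Hence $\varphi$ is inductive, which proves part (3).\qed

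\end{document}
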